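\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newcommand{\bO}{{\mathcal{O}}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Solving Polyak-{\L}ojasiewicz Min-Max Games Without Differentiating the Max Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sanjabi, Razaviyayn and Lee showed that multi-step gradient descent-ascent reaches an $\varepsilon$--stationary point of a smooth min-max game in $\widetilde{\bO}(\varepsilon^{-2})$ iterations when the inner problem satisfies the Polyak-{\L}ojasiewicz (PL) condition. The standard analysis proves that the set of maximizers is Lipschitz stable, deduces a Danskin-type theorem, and then shows that the max function is smooth. This note replaces all three steps by one application of the PL inequality. The result is a self-contained one-page proof of their theorem, with the same step sizes and the same inner loop. The constant in the number of outer iterations drops from $18$ to $8$, and second derivatives are not needed.
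\end{abstract}

\section{Problem Formulation}
Let $f:\R^m\times\R^n\to\R$. We study the zero-sum game
\begin{align}
\min_\theta\max_\alpha\; f(\theta,\alpha) \label{eq:game}
\end{align}
in the setting of Sanjabi, Razaviyayn and Lee \cite{SRL}, where $f$ need not be convex in $\theta$ or concave in $\alpha$. We write $g(\theta)\triangleq\max_\alpha f(\theta,\alpha)$ for the max function, which is assumed finite.

\begin{definition}[Approximate Stationarity]
A pair $(\theta,\alpha)$ is $\varepsilon$--stationary for \eqref{eq:game} if $\|\nabla_\theta f(\theta,\alpha)\|\le\varepsilon$ and $\|\nabla_\alpha f(\theta,\alpha)\|\le\varepsilon$.
\end{definition}

Two assumptions are in force throughout.

\begin{assumption}[Smoothness]\label{as:smooth}
The function $f$ is differentiable. The gradient $\nabla_\theta f$ is $L_{11}$-Lipschitz in $\theta$ and $L_{12}$-Lipschitz in $\alpha$. The gradient $\nabla_\alpha f$ is $L_{12}$-Lipschitz in $\theta$ and $L_{22}$-Lipschitz in $\alpha$.
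\end{assumption}

\begin{assumption}[PL-Game]\label{as:PL}
There is a constant $\mu>0$ such that
\begin{align}
g(\theta)-f(\theta,\alpha)\le\frac{1}{2\mu}\|\nabla_\alpha f(\theta,\alpha)\|^2\qquad\text{for all }\theta,\alpha. \label{eq:PL}
\end{align}
\end{assumption}

As in \cite{SRL}, we take $\mu\le L_{22}$ and set
\[
L=L_{11}+\frac{L_{12}^2}{\mu}>0,\qquad \bar L=\max(L_{12},L_{22}),\qquad \rho=1-\frac{\mu}{L_{22}}.
\]
The only result we quote is the textbook descent inequality \cite[Lemma 1.2.3]{Nesterov}: if $\nabla h$ is $M$-Lipschitz, then
\begin{align}
h(x+d)\le h(x)+\langle\nabla h(x),d\rangle+\frac M2\|d\|^2\qquad\text{for all }x,d. \label{eq:descent}
\end{align}

\section{A Simple Upper Bound on the Max Function}
To show that a step from $\theta$ to $\theta+d$ lowers $g$, we need an upper bound on $g(\theta+d)$. The usual way to get one is to follow the maximizer as $\theta$ moves. This is unnecessary, because \eqref{eq:PL} is already an upper bound on $g$, and it holds for every choice of $\alpha$. We can therefore keep the \emph{old} maximizer and apply \eqref{eq:PL} at the \emph{new} point. The $\alpha$-gradient there has norm at most $L_{12}\|d\|$, so keeping the old maximizer costs at most $L_{12}^2\|d\|^2/(2\mu)$.

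\begin{lemma}\label{lem:upper}
If $\beta$ maximizes $f(\theta,\cdot)$, then for every $d$,
\[
g(\theta+d)\le g(\theta)+\langle\nabla_\theta f(\theta,\beta),d\rangle+\frac L2\|d\|^2 .
\]
\end{lemma}

The constant cannot be lowered. For the scalar game
\begin{align}
f(\theta,\alpha)=\frac{L_{11}}2\theta^2+L_{12}\theta\alpha-\frac\mu2\alpha^2 \label{eq:example}
\end{align}
we have $g(\theta)=L\theta^2/2$, and equality holds.

\section{Finding Approximate Stationary Points in PL-Games}
Algorithm~\ref{alg} is the method of \cite{SRL}. It makes $K$ ascent steps before each descent step.

\begin{algorithm}[ht]
\caption{Multi-step Gradient Descent Ascent \cite{SRL}}
\label{alg}
\begin{algorithmic}
\State INPUT: $K$, $T$, $\eta_1$, $\eta_2$, $\theta_0$, $\alpha_0$
\For{$t=0,\dots,T-1$}
\State Starting from $\alpha=\alpha_t$, repeat $K$ times: $\alpha\gets\alpha+\eta_1\nabla_\alpha f(\theta_t,\alpha)$
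\State $\alpha_{t+1}\gets\alpha$
\State $\theta_{t+1}\gets\theta_t-\eta_2\nabla_\theta f(\theta_t,\alpha_{t+1})$
\EndFor
\State Return the pairs $(\theta_t,\alpha_{t+1})$, $0\le t<T$.
\end{algorithmic}
\end{algorithm}

The inner loop makes $f(\theta_t,\alpha_{t+1})$ nearly maximal. To use Lemma~\ref{lem:upper}, we need an exact maximizer close to $\alpha_{t+1}$. The following form of the well-known quadratic growth property supplies one.

\begin{lemma}\label{lem:near}
For every $\theta$ and $\alpha$, some maximizer $\beta$ of $f(\theta,\cdot)$ satisfies
\[
\|\beta-\alpha\|\le\frac32\sqrt{\frac{g(\theta)-f(\theta,\alpha)}{\mu}} .
\]
\end{lemma}

These two lemmas suffice for the main theorem. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$, and suppose that $\Delta_g\triangleq g(\theta_0)-\inf_\theta g(\theta)$ is finite. Run Algorithm~\ref{alg} with $\eta_1=1/L_{22}$ and $\eta_2=1/L$, and assume that $g(\theta_t)-f(\theta_t,\alpha_t)\le\Delta$ for $0\le t<T$. If $T\geq1$ and
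\begin{align}
\frac{16\bar L^2\Delta}{\mu}\,\rho^K\le\varepsilon^2,\qquad T\ge\frac{8L\Delta_g}{\varepsilon^2}, \label{eq:KT}
\end{align}
then $(\theta_t,\alpha_{t+1})$ is $\varepsilon$--stationary for some $t\in\{0,\dots,T-1\}$.
\end{theorem}

Solved for $K$, the first condition in \eqref{eq:KT} reads
\[
K\ge N_1(\varepsilon)=\frac{2\log(1/\varepsilon)+\log(16\bar L^2\Delta/\mu)}{\log(1/\rho)},
\]
which is the condition of \cite[Theorem 3.2]{SRL}. That theorem makes the same assumption on $\Delta$. It also requires $T\ge18L\Delta_g/\varepsilon^2$ and $f\in C^2$, so it follows from Theorem~\ref{thm:main}. (We ask for $T\ge1$ only so that $\alpha_1$ is defined.)

\begin{corollary}
For fixed problem constants and fixed $\Delta$, Algorithm~\ref{alg} reaches an $\varepsilon$--stationary point with $\bO(\varepsilon^{-2})$ evaluations of $\nabla_\theta f$ and $\bO(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations of $\nabla_\alpha f$.
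\end{corollary}

\begin{remark}[Earlier proofs]
The proof in \cite{SRL} imports quadratic growth from \cite{KNS}. It then shows that the set of maximizers is Lipschitz stable in $\theta$, uses a Taylor expansion to obtain a Danskin-type formula for $\nabla g$, and analyzes inexact gradient descent on the smooth function $g$. Nouiehed et al.\ \cite{NSHLR} take the same route, and the single-loop analysis of Yang et al.\ \cite{YOLH} builds on their smoothness lemma. Under a local Kurdyka-{\L}ojasiewicz condition, Lu and Wang \cite[Corollary 1]{LW} also derive their descent inequality for $g$ from a smoothness theorem. The proof given here never compares maximizers at two values of $\theta$, and it does not use even the continuity of $g$. It also works directly with the gradient that the algorithm computes, so no conversion between stationarity of $g$ and stationarity of $f$ is needed.
\end{remark}

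\begin{remark}[Sources of the ingredients]
The inequality in Lemma~\ref{lem:upper} is the familiar consequence of the smoothness of $g$. Our contribution is its direct derivation, together with the observation that it can replace the smoothness theory in this proof. Applying \eqref{eq:PL} at an old maximizer already occurs in the proof of \cite[Lemma A.2]{SRL}, where the resulting bound on values is turned into a bound on distances. Lemma~\ref{lem:near} is known; see \cite[Theorem 2]{KNS}, where the proof uses a gradient flow. The penalty argument we give is the finite-dimensional form of Ekeland's principle \cite{Ekeland}, as used for error bounds in \cite[Lemma 2.5]{DIL} and applied to the square root of the gap in \cite[Section 3.3]{LDZ}. The contraction of the inner loop is due to Polyak \cite{Polyak}.
\end{remark}

\begin{remark}[Constants]
In the game \eqref{eq:example}, the quadratic growth constant is exactly $\mu$ and $g''=L$. The values $4\mu$ and $L_{11}+L_{12}^2/(2\mu)$ stated in \cite[Lemmas A.1 and A.3]{SRL} are therefore too optimistic. Theorem~\ref{thm:main} shows that the main result of \cite{SRL} is nevertheless correct as stated.
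\end{remark}

\begin{remark}[The rate without quadratic growth]\label{rem:noQG}
Lemma~\ref{lem:near} is needed only to keep the exact value $N_1(\varepsilon)$. If one accepts a different constant inside the logarithm, it can be dropped as well; see Appendix~\ref{app:noQG}.
\end{remark}

\appendix
\section{Proofs}\label{app}
We prove the two lemmas and then the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
For any $\beta$, inequality \eqref{eq:PL} at $(\theta+d,\beta)$, followed by \eqref{eq:descent} and Assumption~\ref{as:smooth}, gives
\begin{align}
g(\theta+d)&\le f(\theta+d,\beta)+\frac1{2\mu}\|\nabla_\alpha f(\theta+d,\beta)\|^2\nonumber\\
&\le f(\theta,\beta)+\langle\nabla_\theta f(\theta,\beta),d\rangle+\frac{L_{11}}2\|d\|^2\nonumber\\
&\qquad+\frac1{2\mu}\bigl(\|\nabla_\alpha f(\theta,\beta)\|+L_{12}\|d\|\bigr)^2. \label{eq:key}
\end{align}
At a maximizer, $f(\theta,\beta)=g(\theta)$ and $\nabla_\alpha f(\theta,\beta)=0$.
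\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Let $r(x)=\sqrt{(g(\theta)-f(\theta,x))/\mu}$. The function $r(x)+\frac23\|x-\alpha\|$ is continuous and coercive, so it has a minimizer $\beta$. If $r(\beta)>0$, then $r$ is differentiable at $\beta$, and by \eqref{eq:PL}
\[
\|\nabla r(\beta)\|=\frac{\|\nabla_\alpha f(\theta,\beta)\|}{2\mu\, r(\beta)}\ge\frac1{\sqrt2}>\frac23 .
\]
A short step along $-\nabla r(\beta)$ would then lower $r$ by more than it raises $\frac23\|x-\alpha\|$, contradicting minimality. Hence $r(\beta)=0$, that is, $\beta$ maximizes $f(\theta,\cdot)$. Comparing $\beta$ with $x=\alpha$ gives $\frac23\|\beta-\alpha\|\le r(\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix $t<T$ and write $G_t=\nabla_\theta f(\theta_t,\alpha_{t+1})$. By \eqref{eq:descent} for $-f(\theta_t,\cdot)$, an ascent step from $\alpha$ raises $f(\theta_t,\cdot)$ by at least $\|\nabla_\alpha f(\theta_t,\alpha)\|^2/(2L_{22})$. By \eqref{eq:PL}, this is at least the fraction $\mu/L_{22}$ of the gap $g(\theta_t)-f(\theta_t,\alpha)$. After $K$ steps,
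\[
g(\theta_t)-f(\theta_t,\alpha_{t+1})\le\rho^K\Delta\le\frac{\mu\varepsilon^2}{16\bar L^2}.
\]
Lemma~\ref{lem:near} now gives a maximizer $\beta$ of $f(\theta_t,\cdot)$ with $\|\beta-\alpha_{t+1}\|\le3\varepsilon/(8\bar L)$. Both partial gradients are $\bar L$-Lipschitz in $\alpha$, and $\nabla_\alpha f(\theta_t,\beta)=0$, so
\[
\|\nabla_\alpha f(\theta_t,\alpha_{t+1})\|\le\frac{3\varepsilon}8,\qquad \|\nabla_\theta f(\theta_t,\beta)-G_t\|\le\frac{3\varepsilon}8 .
\]
Thus $(\theta_t,\alpha_{t+1})$ is $\varepsilon$--stationary unless $\|G_t\|>\varepsilon$. In that case, Lemma~\ref{lem:upper} with $d=-G_t/L$ and the Cauchy--Schwarz inequality yield
\begin{align*}
g(\theta_t)-g(\theta_{t+1})&\ge\frac1L\langle\nabla_\theta f(\theta_t,\beta),G_t\rangle-\frac{\|G_t\|^2}{2L}\\
&\ge\frac{\|G_t\|}{L}\Bigl(\frac{\|G_t\|}2-\frac{3\varepsilon}8\Bigr)>\frac{\varepsilon^2}{8L}.
\end{align*}
If this happened for every $t<T$, then $g(\theta_0)-g(\theta_T)>T\varepsilon^2/(8L)\ge\Delta_g$, which is impossible.
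\end{proof}

\subsection{Proof of Remark~\ref{rem:noQG}}\label{app:noQG}
This subsection is not needed for Theorem~\ref{thm:main}. We show, without Lemma~\ref{lem:near}, that the conclusion of the theorem holds when \eqref{eq:KT} is replaced by
\[
18L_{22}\max(1,L/\mu)\,\Delta\rho^K\le\varepsilon^2,\qquad T\ge\frac{9L\Delta_g}{\varepsilon^2}.
\]

\begin{proof}
Let $u=\|G_t\|$ and $v=\|\nabla_\alpha f(\theta_t,\alpha_{t+1})\|$. One more ascent step would gain at least $v^2/(2L_{22})$, while the remaining gap is at most $\rho^K\Delta$. Hence $v^2\le2L_{22}\rho^K\Delta$, which gives $v\le\frac\varepsilon3\min(1,\sqrt{\mu/L})$. So $(\theta_t,\alpha_{t+1})$ is $\varepsilon$--stationary unless $u>\varepsilon$. In that case, apply \eqref{eq:key} with $\theta=\theta_t$, $\beta=\alpha_{t+1}$ and $d=-G_t/L$. Since $f\le g$ and $L_{12}\le\sqrt{\mu L}$,
\[
g(\theta_t)-g(\theta_{t+1})\ge\frac{u^2}{2L}-\frac{L_{12}uv}{\mu L}-\frac{v^2}{2\mu}\ge\frac1L\Bigl(\frac{u^2}2-\frac{\varepsilon u}3-\frac{\varepsilon^2}{18}\Bigr)>\frac{\varepsilon^2}{9L}.
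\]
As before, this cannot happen for every $t<T$.
\end{proof}

\end{document}
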